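\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Def}[Th]{Definition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{One Equation for Every Regime\\ in the Game of Marginal Utilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of Sonin, Gaitsgori, and Malinovsky, $m$ players divide fixed resources among $n$ projects, and project $i$ pays player $j$ the amount $a_ix_i^j/(b_i+\sum_k x_i^k)$. Those authors reduce the equilibrium to one scalar equation under the hypothesis that every player invests in every project. We remove this hypothesis. For all parameters, the equilibrium and its supports are determined by the root of one strictly monotone equation, which is evaluated in $O(m+n)$ operations. Bisection then approximates the equilibrium in time nearly linear in $m+n$ and polylogarithmic in the accuracy and the parameters. The reduction extends to every payoff whose marginal utility is affine in the player's share, under natural monotonicity conditions. Among concave payoffs with crowding, these are exactly the ones for which the equilibrium is always unique and the fully active aggregate rate depends only on the total resource. We also prove that the aggregate rate is Schur-convex in the resources, and we find the exact condition for monotonicity across projects.
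\end{abstract}

\section{Introduction and Motivation}

When investors of unequal means compete over the same projects, how many numbers must be found before the equilibrium can be written down? We consider this question for the game of Sonin, Gaitsgori, and Malinovsky~\cite{SGM}. Each of $m$ players divides a resource $r^j>0$ among $n$ projects, and player $j$ receives
\begin{equation}\label{eq_dilution}
 F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_{k=1}^m x_i^k},\qquad a_i,b_i>0 .
\end{equation}
We call this the \emph{dilution model}, and write $R=\sum_jr^j$ and $B=\sum_ib_i$.

By \cite[Theorem 2.2]{SGM}, the equilibrium is unique, player $j$ has a single marginal rate $c^j$ on the projects she uses, and the supports are nested initial segments once the projects are sorted by $a_i/b_i$. If the equilibrium is \emph{fully active}, meaning that all $x_i^j$ are positive, then one number determines it. That number is the aggregate rate $C=\sum_jc^j$, and it solves
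\begin{equation}\label{eq_old}
 R+B=\sum_{i=1}^n\frac{a_i}{2C}\left(m-1+\sqrt{(m-1)^2+\frac{4b_iC}{a_i}}\right).
\end{equation}
For the other regimes, \cite{SGM} gives two algorithms. Block Pandora solves nested equations for a proposed support pattern, of which there are $\binom{n+m-1}{m}$. A projected iteration needs no pattern, but it updates $mn$ variables, and its guaranteed number of iterations per digit of accuracy is at least of order $m^2(1+R/\min_ib_i)^6$.

\paragraph{Main results.}
Our principal result is that the single number $C$ always suffices. In every regime it is the unique root of
\begin{equation}\label{eq_new}
 R+B=\sum_{i\le k}\frac{a_i}{2S_i}\left(s_i-1+\sqrt{(s_i-1)^2+\frac{4b_iS_i}{a_i}}\right)+\sum_{i>k}b_i .
\end{equation}
Here $k$, $s_i$, and $S_i$ are explicit functions of $C$. They are produced by one pass through the players and projects, which we call the \emph{sweep}. At the root, $k$ is the number of projects in use, $s_i$ is the number of investors in project $i$, and $S_i$ is the sum of their rates. Equation \eqref{eq_old} is the case $k=n$, $s_i=m$, $S_i=C$.

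The contribution of each project to \eqref{eq_new} is monotone in $C$. The residual of the equation is therefore exactly the $\ell_1$ error of the project loads. Bisection finds every load to relative accuracy $\eps$ in
\[
 O\Bigl((m+n)\bigl(\log(1/\eps)+\log\log(3+R/b_1)\bigr)\Bigr)
\]
operations, and the method is stable under rounding.

Our second group of results concerns the scope of the reduction. It is asked in \cite[Section 8]{SGM} which other payoffs permit an aggregate reduction, and whether ordered supports survive for them. We prove uniqueness, nested supports, and the scalar equation for all \emph{share-affine} payoffs. These include the proportional sharing of any smooth, strictly concave output. We then show that no larger class of concave payoffs with crowding has both uniqueness and the property, visible in \eqref{eq_old}, that the fully active rate depends on the resources only through $R$. In the other regimes that property becomes an inequality: $C$ is Schur-convex in the resources.

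Two ideas drive the proofs. The first is that the sweep returns an exact equilibrium even for a wrong value of $C$, namely the equilibrium of a game in which only the largest resources have been changed. The second is a comparison principle, obtained by examining the last point at which two piecewise linear functions attached to two equilibria meet.

\paragraph{The role of large shares and related literature.}
The closest work is \cite{SGM}. We take from it the positive-part formula for the allocations and the argument for nested supports, and we adapt both to the larger class. Maljkovic, Nilsson, and Geroliminis~\cite{MNG} also study Tullock payoffs with a baseline, and give uniqueness conditions together with iterative and semi-analytical methods. Zhang and Ghanem~\cite{ZG} treat concave outputs when all resources are equal.

After a change of sign, \eqref{eq_dilution} is an atomic splittable routing game on parallel links. Orda, Rom, and Shimkin~\cite{ORS} proved uniqueness and nested supports for such games with convex latencies. Bhaskar and Lolakapuri~\cite{BL} compute their equilibria by a nested search over the marginal rates, in time exponential in the number of players or of links. Our equation for a single project, which sums the first-order conditions of its investors, appears in \cite{BL} as well as in \cite{SGM}. Exact polynomial algorithms are known for affine latencies, even player-specific ones \cite{HT,Harks}. In these results, additional investment by a rival always lowers a player's marginal utility. That fails in \eqref{eq_dilution} as soon as the player holds more than half of a project's load, and our comparison principle does not use it.

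Altman, Avrachenkov, and Garnaev~\cite{AAG} use the hierarchy of resources to reduce a symmetric water-filling game successively. The sweep combines a reduction of this kind with the classical shooting method for boundary value problems. Reasoning with shares is standard for single contests~\cite{CH}. The link between distributional invariance and affine first-order conditions is due to Bergstrom and Varian~\cite{BV}. To our knowledge, a single monotone equation valid across all support patterns has not been given for these games.

Section~\ref{sec_model} states the main theorem. Section~\ref{sec_comparison} proves the comparison principle, and Section~\ref{sec_sweep} derives the scalar equation. Section~\ref{sec_sharp} contains two sharpness results, and Section~\ref{sec_algorithm} treats computation. Examples and open problems follow in Sections~\ref{sec_examples} and~\ref{sec_open}.

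\section{Model and Main Result}\label{sec_model}

Subscripts refer to projects and superscripts to players. Resource vectors are always ordered, $r^1\ge\dots\ge r^m>0$, and their tail sums are
\[
 T^s:=\sum_{j>s}r^j,\qquad s=0,\dots,m .
\]
Player $j$ chooses $x^j\in\R_+^n$ with $\sum_ix_i^j=r^j$. The total investment in project $i$ is $y_i:=\sum_jx_i^j$, and the project is \emph{active} if $y_i>0$. The payoffs are
\[
 F^j(x)=\sum_{i=1}^n\varphi_i\bigl(x_i^j,\;y_i-x_i^j\bigr).
\]
A \emph{payoff function} $\varphi:\R_+^2\to\R$ is always assumed to be continuous, with a continuous partial derivative $\partial_1\varphi$. The marginal utility of player $j$ on project $i$ is $c_i^j(x):=\partial_1\varphi_i(x_i^j,y_i-x_i^j)$. Equilibrium means pure Nash equilibrium.

\begin{Def}[Share-affine payoffs]\label{def_affine}
A payoff function $\varphi$ is \emph{share-affine} if
\begin{equation}\label{eq_affine}
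 \partial_1\varphi\bigl(\sigma y,(1-\sigma)y\bigr)=(1-\sigma)A(y)+\sigma M(y)
 \qquad\text{for } y\ge0,\ 0\le\sigma\le1,
\end{equation}
where $A$ and $M$ are continuous and strictly decreasing, $A(0)=M(0)$, and $M(y)<A(y)$ for $y>0$.
\end{Def}

Thus $A$ is the marginal utility of a newcomer and $M$ is that of a sole investor. The basic example is \emph{proportional sharing}, $\varphi(z,u)=zP(z+u)$, where $P$ is $C^1$ and the output $g(y)=yP(y)$ is strictly concave. Then $A=P$ and $M=g'$. This covers the dilution model, and also routing on parallel links with common, strictly increasing, convex $C^1$ latencies $-P_i$. For $0\le\theta<1$, the mixture $(1-\theta)zP(z+u)+\theta(g(z+u)-g(u))$ is share-affine too.

We normalize share-affine payoffs so that $A_i$ and $M_i$ are positive and tend to $0$ at infinity. This loses nothing. Adding one term $\kappa z$ to all the $\varphi_i(z,u)$ changes each $F^j$ by a constant and, for large $\kappa$, makes every $M_i(R)$ positive. Totals above $R$ do not occur in the game, so for $y>R$ we may redefine the two functions as $A_i(R)R/y$ and $M_i(R)R/y$.

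Put $q_i:=A_i(0)$, number the projects so that $q_1\ge\dots\ge q_n$, and define
\[
 \psi_i(t):=M_i\bigl(A_i^{-1}(t)\bigr),\qquad \delta_i(t):=t-\psi_i(t),\qquad 0<t\le q_i .
\]
The function $\psi_i$ is positive, continuous, and strictly increasing. The function $\delta_i$ is positive on $(0,q_i)$ and vanishes at $q_i$. We call the projects \emph{ranked} if $\psi_h\le\psi_i$ on $(0,q_i]$ whenever $h<i$. In the dilution model,
\[
 A_i(y)=\frac{a_i}{b_i+y},\qquad M_i(y)=\frac{a_ib_i}{(b_i+y)^2},\qquad q_i=\frac{a_i}{b_i},\qquad \psi_i(t)=\frac{t^2}{q_i}.
\]
So that model is already normalized, and its projects are ranked. Its \emph{loads} are $L_i:=b_i+y_i$.

\begin{Th}\label{thm_main}
Every game with share-affine payoffs has a unique equilibrium $x^*$, and the following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Nested supports.)} There are marginal rates $c^1\le\dots\le c^m$, levels $p_i$, and weights $w_i\ge0$ such that $x_i^{j,*}=w_i(p_i-c^j)_+$. If the projects are ranked, every support is an initial segment.

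\item \textup{(One equation in every regime.)} For each $C\in(0,mq_1)$, the sweep of Section~\ref{sec_sweep} returns a profile $x(C)$ in at most $m+n$ moves. Its totals $y_i(C)$ are continuous and nonincreasing, and $G:=\sum_iy_i$ is a strictly decreasing bijection of $(0,mq_1)$ onto $(0,\infty)$. The aggregate rate $C^*=\sum_jc^j$ is the unique solution of
\begin{equation}\label{eq_scalar}
 G(C)=R .
\end{equation}
Moreover, $x^*=x(C^*)$, and $\sum_i|y_i(C)-y_i^*|=|G(C)-R|$ for every $C$.

\item \textup{(Distribution of resources.)} If two resource vectors satisfy $\tilde T^s\le T^s$ for $s=0,\dots,m-1$, then $\tilde C^*\ge C^*$. Among fully active equilibria, $C^*$ depends on the resources only through $R$.

\item \textup{(Maximality of the class.)} Conversely, let a payoff function $\varphi$ be strictly concave in its first argument, with $\partial_1\varphi(0,\cdot)$ strictly decreasing. If uniqueness and the last assertion of \textup{(iii)} hold for the games in which all projects have payoff $\varphi$, then $\varphi$ is share-affine.

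\item \textup{(Monotonicity across projects.)} In the dilution model, $x_i^{j,*}/\sqrt{a_ib_i}$ is nonincreasing in $i$. The allocations themselves are nonincreasing in $i$ for all resource vectors if and only if $a_1b_1\ge\dots\ge a_nb_n$.

\item \textup{(Nearly linear time.)} In the dilution model, $G(C)$ is evaluated with $O(m+n)$ arithmetic operations, comparisons, and square roots. Suppose that the data are rational, that $K\ge2$ bounds $m$, $n$, and all numerators and denominators, and that $0<\eps<1$. Then $2n+m$ numbers $\hat w_i,\hat p_i,\hat c^j$ with $|\hat w_i(\hat p_i-\hat c^j)_+-x_i^{j,*}|\le\eps$ for all $i,j$ can be computed with $O((m+n)\log(K/\eps))$ such operations on integers of $O(\log(K/\eps))$ bits.
\end{enumerate}
\end{Th}

Proposition~\ref{prop_levels} gives existence and part (i), and Proposition~\ref{prop_scalar} gives uniqueness and part (ii). Parts (iii), (iv), and (v) are Propositions~\ref{prop_majorization}, \ref{prop_maximal}, and~\ref{prop_monotone}. Part (vi) follows from Propositions~\ref{prop_bisection} and~\ref{prop_bits}.

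\section{Equimarginal Characterization and Comparison of Equilibria}\label{sec_comparison}

In this section and the next, all payoffs are share-affine and normalized. Given a profile $x$, define the \emph{level} and the \emph{weight} of project $i$ by
\[
 p_i:=A_i(y_i),\qquad
 w_i:=\begin{cases}y_i/\delta_i(p_i),&y_i>0,\\ 0,&y_i=0.\end{cases}
\]
Given also numbers $c^1,\dots,c^m$, define the piecewise linear functions
\begin{equation}\label{eq_UV}
 U(t):=\sum_{j=1}^m(t-c^j)_+,\qquad V(t):=\sum_{i=1}^nw_i(p_i-t)_+ .
\end{equation}
The next proposition shows that, in equilibrium, $U$ determines the levels and $V$ determines the rates.

\begin{Prop}[Levels and rates]\label{prop_levels}
An equilibrium exists. A profile $x$ is an equilibrium if and only if there are numbers $c^j$ such that, for all $j$,
\begin{equation}\label{eq_kkt}
 x_i^j=w_i(p_i-c^j)_+\ \text{ for active } i,\qquad q_i\le c^j\ \text{ for inactive } i .
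\end{equation}
In that case $c_i^j(x)=\min\{p_i,c^j\}$, and:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V(c^j)=r^j$ and $0<c^1\le\dots\le c^m<q_1$, with $c^j=c^k$ exactly when $r^j=r^k$;
\item $x_i^j>0$ if and only if $p_i>c^j$, so project $i$ is active if and only if $p_i>c^1$;
\item for $0<t<q_i$, the numbers $U(t)-\delta_i(t)$ and $t-p_i$ have the same sign, and vanish together;
\item if the projects are ranked, then $p_1\ge\dots\ge p_n$.
\end{enumerate}
\end{Prop}

\begin{proof}
When a player raises her investment in a project, the total rises and her share does not fall. By \eqref{eq_affine}, her marginal utility strictly falls. Hence $F^j$ is strictly concave in $x^j$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium \cite[Theorem 1]{Rosen}.

By concavity, $x$ is an equilibrium exactly when there are numbers $c^j$ with $c_i^j(x)\le c^j$, and with equality whenever $x_i^j>0$. For an active project, \eqref{eq_affine} reads $c_i^j(x)=p_i-x_i^j/w_i$. For an inactive one, $c_i^j(x)=p_i=q_i$. This gives \eqref{eq_kkt}, the formula for $c_i^j(x)$, and the first assertion of (b).

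Summing \eqref{eq_kkt} over $i$ gives $V(c^j)=r^j$. Since $V$ is strictly decreasing where it is positive, the rates are ordered as stated. If $x_i^j>0$, then $0<M_i(y_i)\le c^j<p_i<q_i$. This completes (a) and (b).

For (c), the function $U(t)-\delta_i(t)$ is negative when $t\le c^1$ and $0<t<q_i$. This settles the inactive case, where $p_i=q_i\le c^1$. If $i$ is active, then $c^1<p_i<q_i$, and summing \eqref{eq_kkt} over $j$ gives $U(p_i)=\delta_i(p_i)$. On $[c^1,q_i)$ the slope of $U$ is at least $1$, so $U(t)-\delta_i(t)=U(t)-t+\psi_i(t)$ is strictly increasing there.

For (d), suppose that $h<i$ and $t:=p_h<p_i$. Then $t<q_i\le q_h$, and (c) gives $U(t)=\delta_h(t)\ge\delta_i(t)$. Applying (c) to project $i$ gives $t\ge p_i$, a contradiction.
\end{proof}

We now compare two equilibria. A tilde marks the quantities that belong to the second.

\begin{Lem}[Comparison principle]\label{lem_crossing}
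Let $x$ and $\tilde x$ be equilibria with the same projects and the same number of players, for resource vectors $r$ and $\tilde r$. Suppose that their aggregate rates satisfy $\tilde C<C$. Then $\tilde U-U$ has a largest zero $t_0>0$. With $s:=\#\{j:c^j\le t_0\}$, we have:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\tilde y_i>y_i$ for every project that is active in $x$ and has $p_i>t_0$;
\item $s<m$ and $\tilde T^s>T^s$.
\end{enumerate}
\end{Lem}

\begin{proof}
The function $\tilde U-U$ vanishes for small positive $t$ and equals $C-\tilde C>0$ for large $t$. So $t_0$ exists, and $\tilde U>U$ on $(t_0,\infty)$. If $s=m$, then $U$ would have the largest possible slope $m$ on that interval, which is impossible.

Let $i$ be as in (a), so that $t_0<p_i<q_i$. Proposition~\ref{prop_levels}(c), applied to $x$, gives
\[
 \tilde U(t_0)=U(t_0)<\delta_i(t_0),\qquad \tilde U(p_i)>U(p_i)=\delta_i(p_i).
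\]
Applied to $\tilde x$, it then gives $t_0<\tilde p_i<p_i$. This proves (a).

We next show that the joint share of players $1,\dots,s$ in such a project is no larger in $\tilde x$ than in $x$. Put $\ell(t):=U(t_0)+s(t-t_0)$. For $t\ge t_0$,
\[
 \sum_{j\le s}(t-c^j)_+=\ell(t),\qquad
 \sum_{j\le s}(t-\tilde c^j)_+\le\tilde U(t_0)+s(t-t_0)=\ell(t).
\]
By \eqref{eq_kkt}, the joint share is $\theta:=\ell(p_i)/\delta_i(p_i)$ in $x$, and it is at most $\ell(\tilde p_i)/\delta_i(\tilde p_i)$ in $\tilde x$. Note that $0\le\theta\le\min\{1,s\}$. Let $d:=p_i-\tilde p_i>0$. Since $\psi_i$ is increasing, $\delta_i(\tilde p_i)\ge\delta_i(p_i)-d$. Therefore
\[
 \ell(\tilde p_i)=\theta\,\delta_i(p_i)-sd\le\theta\bigl(\delta_i(p_i)-d\bigr)\le\theta\,\delta_i(\tilde p_i),
\]
as required. For the other players it follows that
\begin{equation}\label{eq_tail}
 \sum_{j>s}\tilde x_i^j\ge(1-\theta)\tilde y_i\ge(1-\theta)y_i=\sum_{j>s}x_i^j ,
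\end{equation}
and the middle inequality is strict if the last sum is positive.

A player $j>s$ has $c^j>t_0$, so in $x$ she invests only in projects covered by (a). Summing \eqref{eq_tail} over these projects, and using $T^s>0$, we obtain $\tilde T^s>T^s$.
\end{proof}

\begin{Prop}[Dependence on the resources]\label{prop_majorization}
Let $x$ and $\tilde x$ be equilibria for $r$ and $\tilde r$. If $\tilde T^s\le T^s$ for $s=0,\dots,m-1$, then $\tilde C\ge C$. If both equilibria are fully active and $\tilde R=R$, then $\tilde C=C$.
\end{Prop}

\begin{proof}
The first assertion is the contrapositive of Lemma~\ref{lem_crossing}(b). In a fully active equilibrium, summing \eqref{eq_affine} over the players gives $C=(m-1)A_i(y_i)+M_i(y_i)$ for every $i$. So each $y_i$ is a fixed, strictly decreasing function of $C$, and $\sum_iy_i=R$ determines $C$.
\end{proof}

In particular, enlarging a resource cannot raise $C$, and a transfer from a poorer player to a richer one cannot lower it. The latter property is Schur-convexity.

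\section{Global Structure: One Equation for Every Regime}\label{sec_sweep}

For large $t$ we have $U(t)=mt-C$ and $V(t)=0$, so there both functions are known as soon as $C$ is. Now lower $t$. The slope of $V$ changes at a level $p_i$, which is recognized by $U(t)=\delta_i(t)$. The slope of $U$ changes at a rate $c^j$, which is recognized by $V(t)=r^j$. Each function thus locates the next breakpoint of the other.

\paragraph{The sweep.}
Fix $C\in(0,mq_1)$. A \emph{state} consists of the number $s$ of remaining players, a trial value $S$ for the sum of their rates, and a set $I$ of opened projects with data $(p_i,y_i,w_i)$. We keep the running sums
\[
 \Lambda:=\sum_{i\in I}w_ip_i,\qquad W:=\sum_{i\in I}w_i .
\]
Initially $s=m$, $S=C$, and $I=\emptyset$. There are three kinds of moves, and each available move has a \emph{height} $t$.
\begin{description}
\item[Open project $i$.] This is available if $i\notin I$ and $q_i>S/s$. Its height is the unique root $t\in(S/s,q_i)$ of
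\begin{equation}\label{eq_open}
 (s-1)t+\psi_i(t)=S .
\end{equation}
The move sets $p_i=t$, $y_i=A_i^{-1}(t)$, $w_i=y_i/\delta_i(t)$, and adds $i$ to $I$.
\item[Retire player $s$.] This is available if $s\ge2$ and $I\ne\emptyset$. Its height is $t=(\Lambda-r^s)/W$. The move sets $c^s=t$ and replaces $(s,S)$ by $(s-1,S-t)$.
\item[Stop.] This is always available, with height $t=S/s$. The move sets $c^1=\dots=c^s=t$ and $\rho(C)=\Lambda-Wt$. For $i\notin I$ it sets $p_i=q_i$ and $y_i=w_i=0$.
\end{description}
At each step the sweep makes a move of greatest height, breaking ties arbitrarily. It stops after at most $m+n$ moves and returns
\[
 x_i^j(C):=w_i(p_i-c^j)_+ .
\]
For $S>0$ the root in \eqref{eq_open} exists and is unique. Indeed, the left side is strictly increasing, is below $S$ at $t=S/s$, and equals $sq_i>S$ at $t=q_i$.

The sweep never reads $r^1$. To describe its output, define the \emph{capped resource vectors}
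\[
 r(\rho):=\bigl(\rho,\ \min\{r^2,\rho\},\dots,\min\{r^m,\rho\}\bigr),\qquad\rho>0 .
\]
Each is ordered, and $r(r^1)=r$.

\begin{Lem}[Every sweep yields an equilibrium]\label{lem_forward}
For every $C\in(0,mq_1)$ the sweep is well defined and $\rho(C)>0$. The profile $x(C)$ is an equilibrium for the resources $r(\rho(C))$, and its aggregate rate is $C$.
\end{Lem}

\begin{proof}
In a state with $S>0$, a number $t$ is at least the height of every available move if and only if
\begin{equation}\label{eq_upper}
\begin{gathered}
 st-S\ge0,\qquad \Lambda-Wt\le r^s\ \text{ if } s\ge2,\\
 st-S\ge\delta_i(t)\ \text{ for all } i\notin I \text{ with } q_i>t .
\end{gathered}
\end{equation}
Opening or retiring at height $t$ changes neither $st-S$ nor $\Lambda-Wt$, and it cannot decrease $r^s$. So \eqref{eq_upper} still holds for this $t$ after the move. Hence the heights of successive moves are nonincreasing as long as $S$ stays positive.

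Since $C<mq_1$, the first move opens a project $i$, and at that move $S-(s-1)t=\psi_i(t)>0$. The quantity $S-(s-1)t$ is unchanged by a move at height $t$, and it does not decrease when $t$ is lowered. A move made from a state with $S>0$ has height $t\ge S/s>0$. By induction, $S>(s-1)t\ge0$ after every move, so the sweep is well defined.

Form $U$ and $V$ from the output by \eqref{eq_UV}. Working backward from the last move shows that $S=c^1+\dots+c^s$ in every state. In particular, $C=\sum_jc^j$. Since the heights are nonincreasing, at a move of height $t$ we have
\begin{equation}\label{eq_state}
 U(t)=st-S,\qquad V(t)=\Lambda-Wt .
\end{equation}
An opened project therefore satisfies $U(p_i)=\delta_i(p_i)$, that is, $\sum_jx_i^j(C)=y_i>0$. So $p_i$ and $w_i$ are its true level and weight in $x(C)$. An unopened project satisfies $q_i\le c^1$, because otherwise opening it would have been higher than stopping. Thus \eqref{eq_kkt} holds.

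It remains to identify the resources. Player $j$ spends $V(c^j)$, and $V(c^1)=\rho(C)$. This number is positive, because an opened project has $U(p_i)>0$ and hence $p_i>c^1$. A retired player spends $r^j=V(c^j)\le\rho(C)$. If $s$ players remain at the end, each spends $\rho(C)$, and \eqref{eq_upper} gives $\rho(C)\le r^s\le r^j$ for $2\le j\le s$. The resource vector is therefore $r(\rho(C))$.
\end{proof}

\begin{Lem}[Every equilibrium comes from a sweep]\label{lem_backward}
Let $x$ be an equilibrium for $r(\rho)$, with aggregate rate $C$. Then $C\in(0,mq_1)$ and $x=x(C)$, however ties are broken.
\end{Lem}

\begin{proof}
The first claim follows from Proposition~\ref{prop_levels}(a). In this proof $c^j,p_i,w_i,U,V$ belong to $x$. For a state of the sweep, put
\[
 \tau:=\max\bigl(\{c^s\}\cup\{p_i:i\notin I\}\bigr).
\]
Say that the state \emph{agrees with $x$} if all data assigned so far are those of $x$, and if $c^j\ge\tau$ for $j>s$ and $p_i\ge\tau$ for $i\in I$. The initial state agrees with $x$. In any such state, $S=c^1+\dots+c^s$, and \eqref{eq_state} holds at $t=\tau$.

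First, no move is higher than $\tau$, because $\tau$ satisfies \eqref{eq_upper}. Indeed, $U(\tau)\ge0$. For $s\ge2$ we have $V(\tau)\le V(c^s)=r^s(\rho)\le r^s$. For $i\notin I$ with $q_i>\tau$, Proposition~\ref{prop_levels}(c) gives $U(\tau)\ge\delta_i(\tau)$.

Second, some move has height exactly $\tau$. If $\tau>c^s$, then $\tau=p_i$ for an active project $i\notin I$, and opening it has height $\tau$. If $\tau=c^s=c^1$, then stopping has height $\tau$. If $\tau=c^s>c^1$, then $s\ge2$ and $r^s(\rho)<\rho$. In this case $V(\tau)=r^s>0$, so $I\neq\emptyset$ and retiring has height $\tau$.

Third, every move of height $\tau$ assigns the data of $x$. If it opens $i$, then $\tau<q_i$ and $U(\tau)=\delta_i(\tau)$, so $p_i=\tau$ by Proposition~\ref{prop_levels}(c). If it retires $s$, then $V(\tau)=r^s\ge V(c^s)>0$ and $\tau\ge c^s$, so $c^s=\tau$. In both cases the new state agrees with $x$, since $\tau$ does not increase. If the move is to stop, then $U(\tau)=0$, so $c^1=\dots=c^s=\tau$. Every $i\notin I$ then has $p_i\le c^1$ and is inactive, so the output is $x$.
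\end{proof}

The two lemmas and the comparison principle now give the central part of Theorem~\ref{thm_main}.

\begin{Prop}[The scalar equation]\label{prop_scalar}
The equilibrium is unique, and part \textup{(ii)} of Theorem~\ref{thm_main} holds.
\end{Prop}

\begin{proof}
By Proposition~\ref{prop_majorization}, all equilibria for $r=r(r^1)$ have the same aggregate rate $C^*$. By Lemma~\ref{lem_backward}, each of them equals $x(C^*)$. This proves uniqueness and $G(C^*)=R$. An equilibrium exists for every $r(\rho)$, so the same lemma shows that $C\mapsto\rho(C)$ maps onto $(0,\infty)$. Hence so does $G(C)=\sum_jr^j(\rho(C))$.

Let $\tilde C<C$, write $\rho=\rho(C)$ and $\tilde\rho=\rho(\tilde C)$, and apply Lemma~\ref{lem_crossing} to $x(C)$ and $x(\tilde C)$. By part (b) of that lemma, some player $j>s$ has $r^j(\tilde\rho)>r^j(\rho)$. This forces $\tilde\rho>\rho$ and $r^j(\rho)=\rho$. Player $j$ thus has the same resource as player $1$ in $x(C)$, so $c^1=c^j>t_0$. Every active project of $x(C)$ therefore has $p_i>t_0$, and part (a) gives $y_i(\tilde C)>y_i(C)$. For an inactive project, $y_i(\tilde C)\ge0=y_i(C)$.

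So each $y_i$ is nonincreasing and $G$ is strictly decreasing. Being monotone and onto an interval, $G$ is continuous. Finally, all the totals move in the same direction, so
\begin{equation}\label{eq_l1}
 \sum_{i=1}^n|y_i(\tilde C)-y_i(C)|=|G(\tilde C)-G(C)| .
\end{equation}
This gives the continuity of each $y_i$ and the error formula.
\end{proof}

The height of an opening move changes only when a player retires, so a sweep solves at most $mn$ equations \eqref{eq_open}. Each concerns a single project. If the projects are ranked, the unopened project of smallest index always has the highest opening move, and at most $m+n$ such equations are needed.

\section{Sharpness of the Hypotheses}\label{sec_sharp}

We first show that Definition~\ref{def_affine} is forced by the conclusions. The functional equation below is of the kind used in \cite{BV}.

\begin{Prop}[Characterization of share-affine payoffs]\label{prop_maximal}
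Let $\varphi$ be a payoff function that is strictly concave in its first argument, with $\partial_1\varphi(0,\cdot)$ strictly decreasing. Consider the games in which every project has payoff $\varphi$. Then $\varphi$ is share-affine if and only if both of the following hold:
\begin{enumerate}[label=\textup{(\alph*)}]
\item each of these games has a unique equilibrium;
\item for fixed $m$ and $n$, fully active equilibria with the same $R$ have the same aggregate rate.
\end{enumerate}
\end{Prop}

\begin{proof}
Share-affine payoffs satisfy (a) and (b) by Propositions~\ref{prop_scalar} and~\ref{prop_majorization}. For the converse, put $A(y):=\partial_1\varphi(0,y)$ and $M(y):=\partial_1\varphi(y,0)$. These functions are continuous and strictly decreasing, and they agree at $0$. Fix $y>0$ and let $f(\sigma):=\partial_1\varphi(\sigma y,(1-\sigma)y)$.

Take two projects and three players with resources $2\sigma_jy$, where the $\sigma_j$ are positive and sum to $1$. By concavity, the profile in which everyone splits evenly is an equilibrium. It is fully active, with aggregate rate $f(\sigma_1)+f(\sigma_2)+f(\sigma_3)$. By (b) and continuity, this sum is constant on the closed simplex. Therefore
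\[
 f(\sigma_1)+f(\sigma_2)=f(\sigma_1+\sigma_2)+f(0)\qquad\text{for }\sigma_1,\sigma_2\ge0,\ \sigma_1+\sigma_2\le1 .
\]
A continuous solution of this equation is affine, which is \eqref{eq_affine}.

Suppose that $M(y)\ge A(y)$. Take two projects and two players, each with resource $y$. The even split is an equilibrium. So is the profile in which each player occupies a project alone, since her marginal utility is $M(y)$ there and $A(y)$ on the other project. This contradicts (a), so $M(y)<A(y)$.
\end{proof}

From here through Section~\ref{sec_examples} we work in the dilution model. There $L_i=a_i/p_i$, and active projects have $w_i=L_i^2/a_i$. For every project, \eqref{eq_kkt} gives
\begin{equation}\label{eq_xi}
 x_i^j=\frac{a_i}{p_i^2}(p_i-c^j)_+=\Bigl(L_i-\frac{c^jL_i^2}{a_i}\Bigr)_+ .
\end{equation}
In \cite{SGM} the allocations are shown to be nonincreasing in $i$ when $b_1\ge\dots\ge b_n$. Since $a_ib_i=q_ib_i^2$, that hypothesis implies the one below. The example $a=(4,1)$, $b=(1,2)$ shows that it is strictly stronger.

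\begin{Prop}[Monotonicity across projects]\label{prop_monotone}
For each $j$, the ratio $x_i^{j,*}/\sqrt{a_ib_i}$ is nonincreasing in $i$. For fixed $a$, $b$, and $m$, the inequalities $x_1^{j,*}\ge\dots\ge x_n^{j,*}$ hold for all $j$ and $r$ if and only if $a_1b_1\ge\dots\ge a_nb_n$.
\end{Prop}

\begin{proof}
The inactive projects come last, and their ratio is $0$. For an active project, $a_ib_i/L_i^2=\psi_i(p_i)=p_i-U(p_i)$, so
\[
 \frac{x_i^{j,*}}{\sqrt{a_ib_i}}=\frac{(1-c^j/p_i)_+}{\sqrt{p_i-U(p_i)}} .
\]
The function $t-U(t)$ is nonincreasing for $t\ge c^1$, and $p_1\ge\dots\ge p_n$. This proves the first claim and the sufficiency of the condition.

For necessity, let $r^1\to\infty$ and $T^1\to0$. Player $1$ puts at least $r^1/n$ into some project, so $c^1\le n\max_ia_i/r^1\to0$. Eventually $c^1<q_n$, and she uses every project. Then $c^1L_i^2=a_i(b_i+\sum_{j>1}x_i^{j,*})\to a_ib_i$, and hence $\sqrt{c^1}\,x_i^{1,*}\to\sqrt{a_ib_i}$. The ordering of her allocations passes to the limit.
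\end{proof}

\section{Algorithms}\label{sec_algorithm}

In the dilution model the projects may be opened in the order $1,2,\dots$, and \eqref{eq_open} is quadratic. Opening project $i$ has height $a_i/L_i$, where
\[
 L_i=\frac{a_i}{2S}\left(s-1+\sqrt{(s-1)^2+\frac{4b_iS}{a_i}}\right).
\]
The move adds $L_i$ to $\Lambda$ and $L_i^2/a_i$ to $W$. Let $(s_i,S_i)$ be the value of $(s,S)$ at this move, and let $k$ be the number of projects opened. Then \eqref{eq_scalar} becomes \eqref{eq_new}.

\subsection{Stability of the Sweep}

A recursion with $m+n$ steps could amplify an error in $C$ exponentially. The next lemma shows that the relative error of each load never exceeds that of $C$, whatever happens to the supports.

\begin{Lem}[Sensitivity]\label{lem_sensitivity}
For $0<\tilde C<C<mq_1$ and all $i,j$,
\[
 1\le\frac{L_i(\tilde C)}{L_i(C)}\le\frac{C}{\tilde C},
 \qquad
 \lVert x^j(\tilde C)-x^j(C)\rVert_1\le3\bigl(G(\tilde C)-G(C)\bigr).
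\]
\end{Lem}

\begin{proof}
Write $x=x(C)$, $\tilde x=x(\tilde C)$, and $\lambda=\tilde C/C$. In this proof $r$ and $\tilde r$ denote the resource vectors of these two profiles. The proof of Proposition~\ref{prop_scalar} gives $\tilde r^j\ge r^j$ and $\tilde p_i\le p_i$. We prove $\tilde p_i\ge\lambda p_i$ by induction on $i$.

All players use project $1$, so $C=(m-1)p_1+p_1^2/q_1$, and likewise for $\tilde x$. Since $(m-1)\lambda p_1+(\lambda p_1)^2/q_1\le\tilde C$, we get $\tilde p_1\ge\lambda p_1$.

Let $i\ge2$. If $i$ is inactive in $\tilde x$, then $\tilde p_i=q_i\ge p_i$. Otherwise let $1,\dots,s$ be its investors in $\tilde x$. For every project $h$ put $z_h:=\sum_{j>s}x_h^j$ and $\tilde z_h:=\sum_{j>s}\tilde x_h^j$. Supports are initial segments, so
\[
 \sum_{h<i}\tilde z_h=\tilde T^s\ge T^s\ge\sum_{h<i}z_h .
\]
Fix $h<i$ with $\tilde z_h\ge z_h$. By \eqref{eq_xi}, every project $k$ satisfies
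\[
 p_k^2\,\frac{b_k+z_k}{a_k}=p_k-\sum_{j\le s}(p_k-c^j)_+ .
\]
Subtract this identity for $k=h$ from the one for $k=i$, and divide by $p_h^2$. We have $z_i\ge0$, and the last sum has slope at most $s$ as a function of $p_k$. With $\omega:=p_i/p_h\le1$, this gives
\begin{equation}\label{eq_ratio}
 \frac{\omega^2}{q_i}-\frac{b_h+z_h}{a_h}\le\frac{(s-1)(1-\omega)}{p_h}.
\end{equation}
For $\tilde x$ the corresponding relation is an equality, because $\tilde z_i=0$ and $\tilde c^s<\tilde p_i$. If $\tilde\omega<\omega$, then passing from $x$ to $\tilde x$ would strictly decrease the left side of \eqref{eq_ratio} and would not decrease the right side. This contradicts the equality. Hence $\tilde\omega\ge\omega$, and so $\tilde p_i/p_i\ge\tilde p_h/p_h\ge\lambda$.

For the second estimate, put $\Delta:=G(\tilde C)-G(C)$ and $\xi_i(L,c):=(L-cL^2/a_i)_+$. This function is $1$-Lipschitz in $L\ge0$ and nonincreasing in $c$. Let $v_i:=\xi_i(\tilde L_i,c^j)$. By \eqref{eq_l1} and \eqref{eq_xi}, $\lVert v-x^j\rVert_1\le\Delta$. The coordinates of $\tilde x^j-v$ are all nonnegative or all nonpositive, so
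\[
 \lVert\tilde x^j-v\rVert_1=\Bigl|\tilde r^j-\sum_iv_i\Bigr|\le(\tilde r^j-r^j)+\Delta\le2\Delta .
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{The Bisection Algorithm}

Since $C^*=(m-1)p_1+p_1^2/q_1$ and $p_1\ge q_1/(1+R/b_1)$, the root of \eqref{eq_scalar} lies between
\[
 C_-:=\frac{mq_1}{(1+R/b_1)^2}\qquad\text{and}\qquad C_+:=mq_1 .
\]
Starting from this bracket, run the sweep at the geometric mean of the endpoints. Replace the lower endpoint by this mean if $G\ge R$ there, and replace the upper endpoint otherwise.

\begin{Prop}[Convergence]\label{prop_bisection}
Each sweep takes $O(m+n)$ arithmetic operations, comparisons, and square roots. Let $C_\nu$ be the $\nu$th trial value, and let $\eps_\nu:=2^{1-\nu}\ln(1+R/b_1)$. Then, for all $i$ and $j$,
\[
 e^{-\eps_\nu}\le\frac{L_i(C_\nu)}{L_i^*}\le e^{\eps_\nu},
 \qquad
 \lVert x^j(C_\nu)-x^{j,*}\rVert_1\le3(e^{\eps_\nu}-1)(R+B).
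\]
\end{Prop}

\begin{proof}
Each of the at most $m+n$ moves compares at most three heights and updates a bounded number of quantities. The final assignments take $O(m+n)$ more operations. The initial bracket has logarithmic length $2\ln(1+R/b_1)$, so $|\ln(C_\nu/C^*)|\le\eps_\nu$. Both bounds now follow from Lemma~\ref{lem_sensitivity}.
\end{proof}

The sweep stores the $2n+m$ numbers $w_i,p_i,c^j$, from which any allocation is read off in constant time. Nested square roots are not an obstacle in the bit model, because the heights can be rounded. The details are in Appendix~\ref{app_bits}.

\begin{Prop}[Finite precision]\label{prop_bits}
Let the data, $K$, and $\eps$ be as in Theorem~\ref{thm_main}\textup{(vi)}. Then $O(\log(K/\eps))$ rounded sweeps produce numbers $\hat w_i,\hat p_i,\hat c^j$ with $|\hat w_i(\hat p_i-\hat c^j)_+-x_i^{j,*}|\le\eps$ for all $i,j$. Each rounded sweep uses $O(m+n)$ arithmetic operations, comparisons, and integer square roots, on integers of $O(\log(K/\eps))$ bits.
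\end{Prop}

Sorting the input takes $O((m+n)\log K)$ comparisons, so it fits within the same bound.

\section{Examples}\label{sec_examples}

\paragraph{An exact equilibrium with three different supports.}
Let $a=(121,81,49)$, $b=(2,5,6)$, and $r=(9,4,1)$. For $C=24$ the sweep runs as follows. The last four columns show the state after each move.
\[
\begin{array}{l|c|cccc}
\text{move}&\text{height}&s&S&\Lambda&W\\\hline
\text{open project }1&11&3&24&11&1\\
\text{retire player }3&10&2&14&11&1\\
\text{open project }2&9&2&14&20&2\\
\text{retire player }2&8&1&6&20&2\\
\text{open project }3&7&1&6&27&3\\
\text{stop}&6&1&6&27&3
\end{array}
\]
Here $G(24)=27-13=14=R$. So the rates are $(6,8,10)$, and
\[
 x^{1,*}=(5,3,1),\qquad x^{2,*}=(3,1,0),\qquad x^{3,*}=(1,0,0).
\]

\paragraph{A certificate from one sweep.}
The three-zone example of \cite{SGM} has $a=(10,9,8,3,2)$, $b=(1,1,1,1,1)$, and $r=(15,14,3,1)$. At $C=2.643$ the sweep first opens projects $1,2,3$. To three decimals, it then retires player $4$ at $0.827$, opens project $4$ at $0.801$, retires player $3$ at $0.776$, opens project $5$ at $0.755$, retires player $2$ at $0.531$, and stops at $0.509$. The residual is $G(C)-R\approx0.010$, and this is also the total error of the five loads.

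\paragraph{Why the resources are capped from above.}
The totals $y_i$ increase along the family $r(\rho)$, but they need not increase with every resource. Let $a=(1,1)$, $b=(1,100)$, and $r^1=112$. For $r^2=3$ the equilibrium is $x^1=(32,80)$, $x^2=(3,0)$. For $r^2=8$ it is $x^1=(42,70)$, $x^2=(8,0)$. Player $1$ answers the extra competition by investing more in project $1$, and $y_2$ falls from $80$ to $70$.

\section{Extensions and Open Problems}\label{sec_open}

\paragraph{Social welfare.}
A sharp bound on the price of anarchy is requested in \cite[Section 8]{SGM}. For $m$ players the answer is $2-1/m$, which refines the factor $2$ familiar from valid utility games~\cite{Vetta}.

Consider proportional sharing with nondecreasing outputs $g_i$, and let $\mathcal W=\sum_ig_i(y_i)=\sum_jF^j$ be the equilibrium welfare. For every project, $0\le g_i'(y_i)\le c_i^1(x^*)\le c^1$. Player $1$ uses every active project, so \eqref{eq_affine} gives
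\[
 y_i\bigl(c^1-g_i'(y_i)\bigr)=(y_i-x_i^1)\bigl(p_i-g_i'(y_i)\bigr)\le(y_i-x_i^1)p_i .
\]
For any totals $z_i\ge0$ with sum $R$, concavity now yields
\[
 \sum_ig_i(z_i)\le\mathcal W+c^1R-\sum_iy_ig_i'(y_i)\le2\mathcal W-F^1\le\Bigl(2-\frac1m\Bigr)\mathcal W .
\]
The last step holds because player $1$ is a largest investor in every project.

The constant is sharp in the dilution model. Take $r^j=1/m$, $a_1=1$, $b_1=\eps$, $b_2=1/\eps$, and $q_2=(1+\eps-1/m)/(1+\eps)^2$. In equilibrium everyone invests only in project $1$, so $\mathcal W\to1$ as $\eps\to0$. The totals $(\sqrt\eps,1-\sqrt\eps)$ give welfare tending to $2-1/m$.

\paragraph{Exact supports in the bit model.}
Equation \eqref{eq_scalar} determines the supports, but Proposition~\ref{prop_bits} does not decide whether a very small allocation is exactly zero. This difficulty is present even for one player. Take $b_i=1$, positive integers $a_i$, and $a_n=1$. Then project $n$ is used exactly when $\sum_i\sqrt{a_i}<R+n$. An exact polynomial algorithm would therefore solve the problem of comparing a sum of square roots with an integer.

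\paragraph{Player-specific parameters.}
Our results require all players to face the same payoff functions. With returns $a_i^j$, baselines $b_i^j$, or restricted access, a project no longer has a single level that decides who invests in it. We do not know which such models admit a reduction to a bounded number of unknowns.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Proposition~\ref{prop_bits}}\label{app_bits}

Write $\alpha\lesssim\beta$ if $\alpha\le K^N\beta$ for an absolute constant $N$. Let $\eta$ be a negative power of $2$ with $\eta\le K^{-N_0}$, where $N_0$ is a sufficiently large absolute constant. Write $\alpha\approx\beta$ if $|\alpha-\beta|\lesssim\eta$.

Extend $G$ continuously by $G(C_+)=0$. Letting the larger argument in Lemma~\ref{lem_sensitivity} tend to $C_+$ gives $L_i(C)\le b_iC_+/C$. By the same lemma, $G$ and $x(\cdot)$ are then Lipschitz on $[C_-/2,C_+)$ with constant $\lesssim1$.

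\emph{Step 1: the rounded sweep.}
Let $C\in\eta\mathbb Z\cap(C_-,C_+)$. Select each move by an exact comparison of heights, each of which is rational or a root of a rational quadratic. Then execute the move at the number $t$ obtained by rounding its height \emph{up} to $\eta\mathbb Z$. When opening project $i$, set $p_i=t$, and let $w_i$ be $a_i/t^2$ rounded up to $\eta\mathbb Z$.

The rounded number $t$ satisfies \eqref{eq_upper}, and the move again preserves $st-S$ and $\Lambda-Wt$. So the next height is at most $t$, and since $t$ lies on the grid, so is its rounding. The first exact height lies in $(C/m,q_1)$, so at the first move
\[
 S-(s-1)t\ge\frac{(C/m)^2}{q_1}-m\eta\gtrsim1 .
\]
As in Lemma~\ref{lem_forward}, the left side never decreases, and it is at most $t$. Hence $S$ stays positive, and $1\lesssim t\lesssim1$ at every move. All state variables are multiples of $\eta^2$ of size $\lesssim1$. A rounded sweep thus takes $O(m+n)$ operations on integers of $O(\log(K/\eta))$ bits.

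\emph{Step 2: the output nearly satisfies the equilibrium conditions.}
Let $\hat x_i^j=w_i(p_i-c^j)_+$ be the output, and form $U$ and $V$ by \eqref{eq_UV}. Because the last height is rounded, $0\le c^1+\dots+c^s-S\le m\eta$ in every state. So at each move $U(t)\approx st-S$ and $V(t)=\Lambda-Wt$.

An opened project therefore has $U(p_i)\approx p_i-p_i^2/q_i$, and its load in $\hat x$ is $b_i+w_iU(p_i)\approx a_i/p_i$. An unopened project has $p_i=q_i\le c^1$. Since $c_i^j(x)=a_i/L_i-a_ix_i^j/L_i^2$, in both cases
\begin{equation}\label{eq_approx}
 c_i^j(\hat x)\approx\min\{p_i,c^j\}.
\end{equation}
Player $j$ spends $\hat r^j=V(c^j)$. Put $\rho':=\hat r^1+\eta$, so that $0<\rho'\lesssim1$. A retired player has $\hat r^j\approx r^j$ and $\hat r^j\le\hat r^1$. A remaining player $j\ge2$ has $\hat r^j=\hat r^1\le r^j$. Thus $\hat r^j\approx r^j(\rho')$ for all $j$.

\emph{Step 3: the output is close to $x(C)$.}
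We use the following estimate, which is proved in \cite[Appendix A.2]{SGM} one project at a time and without the resource constraints. If $z,z'\in\R_+^{mn}$ have all project totals at most $Y$, then
\begin{equation}\label{eq_strong}
 \sum_{i,j}(z_i'^j-z_i^j)\bigl(c_i^j(z)-c_i^j(z')\bigr)\ge\min_i\frac{a_ib_i}{(b_i+Y)^3}\,\lVert z-z'\rVert_2^2 .
\end{equation}
Let $x'=x(C')$ be the exact equilibrium for $r(\rho')$, with rates $c'^j$. We have $\min\{p_i,c^j\}=c^j$ wherever $\hat x_i^j>0$, and $c_i^j(x')=c'^j$ wherever $x_i'^j>0$. Therefore
\begin{align*}
 \sum_i(x_i'^j-\hat x_i^j)\min\{p_i,c^j\}&\le c^j\bigl(r^j(\rho')-\hat r^j\bigr)\approx0,\\
 \sum_i(\hat x_i^j-x_i'^j)\,c_i^j(x')&\le c'^j\bigl(\hat r^j-r^j(\rho')\bigr)\approx0 .
\end{align*}
Summing over $j$ and using \eqref{eq_approx} and \eqref{eq_strong}, we get $\lVert\hat x-x'\rVert_2\lesssim\sqrt\eta$.

Next, $C'=\sum_jc_1^j(x')$. Project $1$ is opened first, so $p_1\ge c^j$ for all $j$, and \eqref{eq_approx} gives $\sum_jc_1^j(\hat x)\approx C$. The partial derivatives of $c_1^j$ are at most $2a_1/b_1^2$ in absolute value. Hence $|C'-C|\lesssim\sqrt\eta$, and in particular $C'\ge C_-/2$. The Lipschitz bound now gives
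\[
 \lVert\hat x-x(C)\rVert_2\lesssim\sqrt\eta .
\]
So $\hat G:=\sum_j\hat r^j$ satisfies $|\hat G-G(C)|\le\zeta$, for some $\zeta\lesssim\sqrt\eta$ independent of $C$. The number $\hat G$ is accumulated during the sweep from the values $\Lambda-Wt$.

\emph{Step 4: binary search.}
Start with $(\alpha,\beta)=(C_-,C_+)$, an interval of length $\gtrsim1$. Test a median grid point of this open interval. It replaces $\alpha$ if $\hat G\ge R$, and it replaces $\beta$ otherwise. Throughout, $G(\alpha)\ge R-\zeta$ and $G(\beta)\le R+\zeta$. After $O(\log(K/\eta))$ tests no grid point is left, so $\beta-\alpha\le\eta$.

The last tested point $C$ is one of the two endpoints, and hence $|G(C)-R|\lesssim\sqrt\eta$. By Step 3 and Lemma~\ref{lem_sensitivity}, its output satisfies $\lVert\hat x-x^*\rVert_2\lesssim\sqrt\eta$. It remains to take for $\eta$ the largest power of $2$ below $\eps^2K^{-N_0}$, with $N_0$ large enough. \qed

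\end{document}
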